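# The Full Power of the Folklore Weisfeiler-Leman Test in Near-Linear Time on Graphs with Local Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-dimensional Folklore Weisfeiler-Leman test, FWL(2), is a standard target for expressive graph neural networks (GNNs), but it takes quadratic space and cubic time per iteration. Restricting it to nearby node pairs saves this cost and provably loses power. We show that no loss is necessary on graphs with *local frames*, meaning that the edges at each node are linearly or cyclically ordered. On these graphs FWL(2) is a complete isomorphism test, and the best known complete tests take essentially quadratic time.

We first select node pairs by a short program instead of by distance. For inputs of size $N$, the resulting GNNs match FWL(2) with $N^{1+o(1)}$ pairs and $O(\log N)$ layers. Our main theorem is that **on connected graphs with local frames, isomorphism and the stable FWL(2) coloring can be computed deterministically in $O(N\log^2N)$ time**. A randomized algorithm computes canonical forms in $O(N\log^4N)$ time. This gives near-linear algorithms for simultaneous conjugacy of permutations, and it refutes the conjecture that isomorphism of maps of unbounded genus has no truly subquadratic algorithm.

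## 1 Introduction

Message passing GNNs are cheap, but they are no stronger than color refinement [2] and cannot count cycles [4]. FWL(2) [3] is much stronger because it colors pairs of nodes. For the same reason, it does not scale to large graphs.

Zhou, Feng, Wang and Zhang [1] asked how much of its counting power survives when most pairs are discarded. Their $d$-DRFWL(2) test keeps the pairs at distance at most $d$, and counts cycles of length up to 7 once $d\geqslant3$. They also proved that every fixed $d$ loses power. To separate one $2n$-cycle from two $n$-cycles, their test needs $d\geqslant n/3$, and hence quadratically many pairs. This leaves a more basic question: **can all the power of FWL(2) be kept at nearly the cost of message passing?**

We answer positively for graphs with local frames. These include port-numbered graphs, meshes on arbitrary surfaces, and graphs in which the neighbors of each node have distinct colors. Frames do not rescue message passing, which still confuses different covers of one graph [8]. They do make FWL(2) complete, because it can follow every walk from every starting point. Trying all starting points takes quadratic time. To our knowledge, only a logarithmic factor had been saved on this bound since the work of Fontet and Hoffmann over forty years ago [11, 12, 14].

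The obstacle is that a walk which closes up at some starting points and not at others may be very long. We show that **whenever such a walk exists, one can be built by a few compositions of walks already built**. Each composition takes linear time for all starting points together.

**Main contributions.**

1. We introduce Program-Restricted FWL(2) GNNs. With $N^{1+o(1)}$ pairs and $O(\log N)$ layers, they **fully retain** the power of FWL(2) on graphs with local frames. We also prove that $\Omega(N\log N)$ pairs are necessary in this model, and $\Omega(N^{3/2})$ if one program must serve all inputs.
2. We give a **deterministic $O(N\log^2N)$ algorithm** for isomorphism and for the stable FWL(2) coloring of connected graphs with local frames. We also give a randomized near-linear canonization algorithm that does not need connectivity.
3. We derive near-linear algorithms for simultaneous conjugacy, maps of any genus, triangulations, strongly connected automata, and locally rigid graphs given without frames. The result for maps **refutes a conjecture** recorded by Kawarabayashi, Mohar, Nedela and Zeman [16].

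## 2 Preliminaries

### 2.1 Notations

A **frame graph** $G=(\Omega,a,b,c)$ consists of a finite set $\Omega$ of *darts*, two permutations $a,b$ of $\Omega$, and a feature $c(x)$ for each dart. We write $N=|\Omega|$. An isomorphism is a bijection that commutes with $a,b$ and preserves $c$. Running times refer to a word RAM in which each feature fits in a machine word.

An $m$-edge graph with a cyclic order on the half-edges at each node is a frame graph with $N=2m$. The darts are the half-edges, $a$ switches to the other half of the edge, and $b$ moves to the next half-edge at the node. The nodes are the cycles of $b$. (An isolated node receives one dummy dart.) A graph is **port-numbered** if the half-edges at each node carry distinct labels from an ordered set. The labels define $b$ and are included in $c$.

Let $F$ be the free group on $a,b$. Its elements, called *words*, act on darts from the right. The orbits are the *components* of $G$. Put $\mathrm{Stab}(x)=\{w\in F:xw=x\}$, and write $x\cong y$ if an isomorphism between components maps $x$ to $y$. We use two elementary facts.

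- **(F1)** Say that $x$ *covers* $y$ if $\mathrm{Stab}(x)\subseteq\mathrm{Stab}(y)$ and $c(xw)=c(yw)$ for all $w$. Then $xw\mapsto yw$ is a well-defined surjection between their components. So either the component of $y$ is smaller, or $x\cong y$.
- **(F2)** An isomorphism of connected frame graphs is determined by the image of one dart. Breadth-first search from $x$ numbers its component in linear time. The renumbered component, $\mathrm{code}(x)$, equals $\mathrm{code}(y)$ iff $x\cong y$.

**Definition 2.1** (Counting, following [1, 4]). A function class *graph-level counts* a substructure if any two graphs with different numbers of copies of it are separated by a member of the class. *Node-level counting* is defined likewise, for the number of copies through a given node.

### 2.2 The FWL(2) test on frame graphs

The initial color $W^{(0)}(x,y)$ records $c(x)$, $c(y)$, and which of $1,a^{\pm1},b^{\pm1}$ map $x$ to $y$. The update is

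$$W^{(t)}(x,y)=\mathrm{HASH}\Big(W^{(t-1)}(x,y),\ \{\!\{(W^{(t-1)}(x,z),W^{(t-1)}(z,y)):z\in\Omega\}\!\}\Big),$$

where HASH is injective. Graphs are compared by their multisets of stable colors. The following is folklore, and we include a proof in Appendix A.

**Proposition 2.2.** *FWL(2) distinguishes all non-isomorphic frame graphs. In a connected frame graph $G$, its stable color classes are the orbits of $\mathrm{Aut}(G)$ on pairs of darts.*

## 3 Program-Restricted FWL(2) GNNs

### 3.1 PRFWL(2) tests

A **program** of length $s$ is a list of words $g_0=1,\ g_1=a,\ g_2=b,\ g_3,\dots,g_s$, in which each further word is the inverse of an earlier word or the product of two earlier words. It selects the pairs $(x,xg_i)$. The pair $(x,xg_jg_k)$ is obtained by joining two selected pairs at $z=xg_j$, which is an FWL(2) step with a single intermediate dart. All selected pairs can therefore be listed in $O(Ns)$ time, although the words may be exponentially long.

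The **PRFWL(2) test** gives the pair $(x,xg_i)$ a color $W_i(x)$. Initially, this color records $c(x)$ and whether $xg_i=x$. The update is

$$W_i^{(t)}(x)=\mathrm{HASH}\big(W_i^{(t-1)}(x),\,W_0^{(t-1)}(xg_i)\big)\quad(i\geqslant1),$$

$$W_0^{(t)}(x)=\mathrm{HASH}\big(W_0^{(t-1)}(x),\dots,W_s^{(t-1)}(x)\big).$$

A node or a graph is represented by the multiset of colors $W_0$ of its darts. One iteration takes $O(Ns)$ time and space.

The key to the power of these tests is that one short program can rewire any action of $F$ into an expander. Write $\Lambda(N)$ for a bound of the form $\exp(O(\sqrt{\log N\log\log N}))=N^{o(1)}$. A *lazy step* from a list $S$ of words is the identity with probability $1/2$. Otherwise it is $g$ or $g^{-1}$, with a uniform sign and a uniform entry $g$ of $S$.

**Theorem 3.1.** *Let $M$ be sufficiently large and $\ell=\lceil60\ln M\rceil$. In time $\Lambda(M)$ one can sample a program of length $\Lambda(M)$ and a list $S$ of its words such that, for every action of $F$ on at most $M$ points, the following holds with probability at least $1-M^{-50}$. If $w$ is a product of $\ell$ independent lazy steps from $S$, then*

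$$\Pr_w[pw=q]\geqslant\frac1{2|O|}\quad\text{for every orbit }O\text{ and all }p,q\in O.$$

We apply this to the action on *pairs* of darts, which never has to be written down.

**Theorem 3.2.** *Let $G,H$ be frame graphs with $N$ darts in total. In each of the following cases, a PRFWL(2) test with a program of length $\Lambda(N)$ separates the two objects in $O(\log N)$ iterations:*

1. *the graphs $G$ and $H$, if they are not isomorphic;*
2. *nodes $u$ of $G$ and $v$ of $H$, if no isomorphism between their components maps $u$ to $v$.*

*The program can be found with high probability in time $N\Lambda(N)$.*

The length cannot be constant, and the program must be chosen with the data in view. Let $Z_n$ be the $n$-cycle with ports "forward" and "backward".

**Theorem 3.3.** *A program that separates $Z_{2n}$ from two copies of $Z_n$ has length $\Omega(\log n)$. A single program that does so for all $3\leqslant n\leqslant N$ has length $\Omega(\sqrt N)$.*

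The proofs are in Appendix B.

### 3.2 PRFWL(2) GNNs

A **PRFWL(2) GNN** consists of a program, learnable functions in place of HASH, and a multiset readout. It is exactly permutation equivariant. On finitely many inputs, all these functions can be chosen injective [2]. Theorem 3.2 therefore gives the following.

**Corollary 3.4.** *On graphs with local frames and at most $N$ darts, PRFWL(2) GNNs with $N^{1+o(1)}$ pairs and $O(\log N)$ layers can graph-level count every substructure and node-level count every connected substructure. This includes cycles of every length.*

## 4 Computing FWL(2) in near-linear time

If bounded depth is not required, the overhead drops from $N^{o(1)}$ to polylogarithmic. The next theorem is our main result.

**Theorem 4.1.** *Isomorphism of connected frame graphs with $N$ darts can be decided deterministically in $O(N\log^2N)$ time. Generators and orbits of the automorphism group can be computed in the same time.*

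A representation should also be computable from one graph alone. A *canonical form* is a map $\kappa$ such that $\kappa(G)$ is isomorphic to $G$, and $\kappa(G)=\kappa(H)$ whenever $G$ and $H$ are isomorphic.

**Theorem 4.2.** *For each $N$ there is a family of canonical forms $\kappa_\sigma$, indexed by bit strings $\sigma$, for frame graphs with at most $N$ darts. For every such graph $G$ and a uniformly random $\sigma$, a randomized algorithm computes $\kappa_\sigma(G)$, with an isomorphism to it, in $O(N\log^4N)$ time with probability at least $1-N^{-10}$.*

One seed $\sigma$ can be shared by a whole dataset. The FWL(2) coloring itself has $N^2$ entries, so we compute it implicitly.

**Theorem 4.3.** *A connected frame graph can be preprocessed deterministically in $O(N\log^2N)$ time into a structure of size $O(N\log N)$ that returns a name for the stable FWL(2) class of any pair in $O(\log N)$ time. If a canonical numbering is supplied, the names are isomorphism invariant.*

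The proofs are in Appendix C. The idea is as follows. Suppose that $n$ candidate starting darts remain. We repeatedly double a set of distinct permutations induced by words. After about $\log n$ doublings, either we can reach every candidate quickly, or two distinct permutations agree at one dart. In both cases we prove that all candidates are equivalent, or find a word that fixes some but not all of them. We then rewrite the instance on at most half of the candidates. **The rewritten instance has more generators but the same total size**, so the process can be repeated.

## 5 Related works

**Efficient expressive GNNs.** Earlier sparse versions of higher-order tests restrict pairs or messages by adjacency or distance [1, 5, 6]. Port-numbered GNNs were introduced in [7], and their limits were studied in [8]. PlanE [9] is an efficient complete model for planar graphs, and FWL(2) was recently shown to identify every planar graph [10]. Our results need local frames, but no assumption on genus, treewidth or degree.

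**Simultaneous conjugacy and maps.** Isomorphism of frame graphs is a form of the simultaneous conjugacy problem for $d$-tuples of permutations of $n$ points. The classical bound is $O(dn^2)$ [11, 12]. Sridhar [13] claimed a near-linear algorithm, which Brodnik, Malnič and Požar [14] showed to be incorrect. They obtained $O(n^2\log d/\log n+dn\log n)$ for transitive tuples, the best previous bound we know. Halving a candidate set with a distinguishing word is their idea. Maps can be compared in linear time on the sphere [15] and on each fixed surface [16]. The latter paper records the conjecture that no truly subquadratic algorithm exists for unbounded genus.

**Borrowed techniques.** The doubling construction is the cube of Babai and Szemerédi [18], in the form used for shallow Schreier trees [19]. Its usual cost depends on the logarithm of the group order, which can be of order $n\log n$. We stop it early and combine it with Reidemeister–Schreier rewriting. Lemma C.3 is a truncated version of the random cubes of Cooperman [21] and Dixon [22], and uses random subproducts [20]. Theorem 3.1 follows the pattern of powering and sparsifying [23, 24]. The additional difficulty is that we must sample whole permutations, since sampling individual edges would break equivariance.

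## 6 Applications

Frames can often be derived from a plain graph. Let $B_r(v)$ be the subgraph induced by the nodes within distance $r$ of $v$. For $R>r\geqslant1$, call a graph **$(r,R)$-rigid** if, for every $v$, each automorphism of $B_R(v)$ that fixes $B_r(v)$ pointwise also fixes $B_{r+1}(v)$ pointwise. For example, a triangle mesh in which every neighborhood induces a cycle is $(1,2)$-rigid.

**Theorem 6.1.** *For inputs of size $N$, each of the following classes has a deterministic $O(N\log^2N)$ isomorphism test, and canonical forms as in Theorem 4.2:*

1. *transitive $d$-tuples of permutations of $n$ points, up to simultaneous conjugacy, where $N=dn$;*
2. *maps on arbitrary closed connected surfaces, and connected triangulations of fixed dimension given by facet gluings;*
3. *strongly connected deterministic automata without a start state;*
4. *connected $(r,R)$-rigid graphs of bounded degree, for fixed $r,R$.*

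*The canonization statement also holds for intransitive tuples, and for simple graphs with a marked connected spanning subgraph that is port-numbered.*

The proof is in Appendix D.

## 7 Conclusion and limitations

On graphs with local frames, the entire power of FWL(2) is available in near-linear time, and shallow equivariant networks attain it with almost linearly many pairs.

We do not settle the question for graphs without frames, where FWL(2) is incomplete. Canonization and the disconnected case use randomness. Corollary 3.4 concerns separation, as in Definition 2.1, and does not say that long cycles can be counted numerically in this time. Finally, this work is theoretical: we have not optimized constants or run experiments.

## A Proof of Proposition 2.2

By induction on the length of $w$, the stable color of $(x,y)$ determines whether $xw=y$. It also determines the stable color of $(x,x)$. The latter thus determines $\mathrm{Stab}(x)$ and every $c(xw)$, and by (F1) the $\cong$-class of $x$. The numbers of darts in the $\cong$-classes determine how often each connected frame graph occurs as a component. This proves the first claim.

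Now let $G$ be connected, and let $(x,xw)$ and $(x',y')$ have the same stable color. Then $x\cong x'$ and $y'=x'w$, so an automorphism maps one pair to the other. The converse holds because FWL(2) is isomorphism invariant. ∎

## B Proofs of theorems in Section 3

### B.1 Proof of Theorem 3.1

We use the matrix Chernoff bound [25]. If $Y_i$ are independent positive semidefinite matrices of dimension at most $M$, with $Y_i\preceq RI$ and $\sum_i\mathbb EY_i\succeq\mu I$, then $\sum_iY_i\succeq(\mu/2)I$ with probability at least $1-Me^{-\mu/(8R)}$.

**Construction.** Start with $S_0=(a,b)$. Given a list $S_t$ of $D_t$ words, put $L_t=\ell D_t$. Let $S_{t+1}$ consist of $D_{t+1}=128\ell L_t$ independent words, each a product of $L_t$ independent lazy steps from $S_t$. Output $S=S_T$, where $T$ is least with $\ell^{T(T-1)}\geqslant M^2$.

We have $T=O(\sqrt{\log M/\log\log M})$, so $D_T=2(128\ell^2)^T=\Lambda(M)$. In particular $D_T\leqslant M$ for large $M$. All these words and their inverses lie in a program of length $O(TD_T^2)=\Lambda(M)$.

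**Laplacians.** Fix an action. For a word $g$, define

$$(P_gf)(p)=f(pg),\qquad \Delta_g=(I-P_g)^\top(I-P_g)=2I-P_g-P_g^\top.$$

Then $0\preceq\Delta_g\preceq4I$. Put $K_t=\frac1{4D_t}\sum_{g\in S_t}\Delta_g$, so that $0\preceq K_t\preceq I$. A lazy step $h$ from $S_t$ satisfies $\mathbb EP_h=I-K_t$.

We work on the invariant space $U$ of functions with sum zero on each orbit, which we may assume is nonzero. Let $\gamma_t$ be the least eigenvalue of $K_t$ on $U$.

A unit vector of $U$ supported on one orbit has two entries that differ by at least $M^{-1/2}$. They are joined by a path of fewer than $M$ generator steps. Cauchy–Schwarz along this path gives $\gamma_0\geqslant1/(8M^2)$.

**One stage.** Suppose $\gamma_t\geqslant1/(8M^2)$, and drop the index $t$. Let $w$ be a product of $L$ lazy steps, and put $B=I-(I-K)^L$. Then $\mathbb E\Delta_w=2B$. An eigenvalue $\lambda$ of $K$ corresponds to the eigenvalue

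$$1-(1-\lambda)^L\geqslant\max\big\{\lambda,\ \tfrac12\min(1,L\lambda)\big\}\tag{1}$$

of $B$.

Call the sampled product *balanced* if it uses each entry of $S_t$ at most $\ell$ times, counting both signs. Each count is binomial with mean $\ell/2$. So the product is unbalanced with probability at most $De^{-\ell/6}\leqslant M^{-9}$. For a balanced product, telescoping and Cauchy–Schwarz give

$$f^\top\Delta_wf\leqslant\Big(\ell\sum_{g\in S_t}\|(I-P_g)f\|\Big)^2\leqslant4\ell^2D^2f^\top Kf=4L^2f^\top Kf.$$

Write $f=f_1+f_2$, where $f_1$ lies in the eigenspaces of $K$ with $\lambda\leqslant1/L$ and $f_2$ lies in the others. By (1),

$$f^\top\Delta_wf\leqslant8L^2f_1^\top Kf_1+8\|f_2\|^2\leqslant16L\,f^\top Bf.$$

Let $Y=B^{-1/2}\Delta_wB^{-1/2}$ if the product is balanced, and $Y=0$ otherwise. Then $0\preceq Y\preceq16L\,I$. Since $B\succeq\gamma I$,

$$\mathbb EY\succeq(2-4M^{-9}/\gamma)I\succeq I.$$

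Apply the matrix Chernoff bound to the $128\ell L$ words of $S_{t+1}$. With probability at least $1-Me^{-\ell}$ we get $K_{t+1}\succeq B/8$. By (1) and $L_t\geqslant16\ell^{2t}$, this yields

$$\gamma_{t+1}\geqslant\tfrac1{16}\min(1,L_t\gamma_t)\geqslant\min\big(\tfrac1{16},\ \ell^{2t}\gamma_t\big).$$

In particular, the hypothesis $\gamma_{t+1}\geqslant1/(8M^2)$ is maintained.

**All stages.** With probability at least $1-TMe^{-\ell}\geqslant1-M^{-50}$, we have

$$\gamma_T\geqslant\min\big(\tfrac1{16},\ \ell^{T(T-1)}\gamma_0\big)=\tfrac1{16}.$$

For $p,q\in O$, the $(p,q)$ entry of $(I-K_T)^\ell$ then differs from $1/|O|$ by at most $(15/16)^\ell\leqslant M^{-3}$. This entry is the required probability. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *Let $x$ be a dart of a frame graph with $N$ darts. There is a program of length $\Lambda(N)$ such that, after $O(\log N)$ iterations, $W_0(y)$ determines whether $x$ covers $y$, for every dart $y$ of the graph. It can be found with high probability in time $N\Lambda(N)$.*

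*Proof.* Apply Theorem 3.1 to the action on $\Omega\times\Omega$, with $M$ the larger of $N^2$ and a constant. Call a word *short* if it is a product of at most $\ell$ words of $S$ and their inverses. Any two pairs in one orbit are joined by a short word. Hence $c(xw)=c(yw)$ holds for all words iff it holds for all short words. After $2\ell$ iterations, $W_0(y)$ determines $c(yw)$ for every short $w$, so it decides this condition.

Let $C$ be the component of $x$. By breadth-first search, choose for each $z\in C$ a short word $t_z$ with $xt_z=z$. Sample $w$ as in Theorem 3.1, and put $u=wt_{xw}^{-1}\in\mathrm{Stab}(x)$.

Suppose $\mathrm{Stab}(x)\not\subseteq\mathrm{Stab}(y)$. The orbit of $(x,y)$ has $k|C|$ elements, where $k=|y\,\mathrm{Stab}(x)|\geqslant2$. The word $u$ fixes $y$ exactly when $(x,y)w$ is one of the $|C|$ pairs $(z,yt_z)$. So $u$ moves $y$ with probability at least

$$\frac{(k-1)|C|}{2k|C|}\geqslant\frac14.$$

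Add $\ell$ independent words $u$ to the program, using $O(\ell^2)$ instructions. With probability at least $1-N(3/4)^\ell$, a dart $y$ is fixed by all of them iff $\mathrm{Stab}(x)\subseteq\mathrm{Stab}(y)$. The color $W_0(y)$ records this after one iteration. ∎

We apply the lemma to the disjoint union of $G$ and $H$.

For part 1, take a smallest connected frame graph that occurs a different number of times as a component of $G$ and of $H$. It can be found by applying Theorem 4.2 to the components. Let $x$ be one of its darts. The darts $y\cong x$ occur in different numbers in $G$ and $H$. By (F1), all other darts covered by $x$ lie in smaller components, so they occur in equal numbers. Thus $x$ covers different numbers of darts in the two graphs, and the color multisets differ.

For part 2, assume that the component of $u$ is no larger than that of $v$, and let $x$ be a dart at $u$. It covers itself. By (F1), it covers no dart at $v$. ∎

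### B.3 Proof of Theorem 3.3

The darts of $Z_n$ are $(v,\eta)\in\mathbb Z_n\times\{\pm1\}$, with feature $\eta$. The generators act by $(v,\eta)a=(v+\eta,-\eta)$ and $(v,\eta)b=(v,-\eta)$. So a word $g_i$ of a program of length $s$ acts by

$$(v,\eta)\mapsto(v+\eta e_i,\ \eta\delta_i),$$

where $\delta_i=\pm1$ and $|e_i|\leqslant2^s$ do not depend on $n$.

Suppose that $n$ divides no nonzero $e_i$. In both $Z_n$ and $Z_{2n}$, the word $g_i$ then fixes a dart iff $e_i=0$ and $\delta_i=1$. By induction, $W_i^{(t)}(v,\eta)$ depends only on $i,t,\eta$ and is the same in both graphs. The test therefore fails.

Separation thus requires $2^s\geqslant n$. For the second claim, every odd prime up to $N$ must divide the product of the nonzero $|e_i|$, which is at most $2^{s(s+1)}$. The product of these primes is $2^{\Omega(N)}$ by Chebyshev's estimate. ∎

## C Proofs of theorems in Section 4

A **system** is a set $X$ of $n$ points with a list of permutations $g_1,\dots,g_D$ that generates a transitive group $\Gamma$. Its *size* is $nD$. Isomorphisms of systems must commute with each $g_i$, and are determined by the image of one point.

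An element of $\Gamma$ is **splitting** if it fixes some point but is not the identity. A system with no splitting element is **regular**. In a regular system $|\Gamma|=n$ and the automorphism group is transitive. In any other system $|\Gamma|\geqslant2n$.

We use canonical color refinement [17]. For a vertex-colored graph with $n$ vertices and $m$ edges, it computes the coarsest equitable partition, with an isomorphism-invariant numbering of the cells, in $O((n+m)\log n)$ time. Directed labeled arcs are encoded by two colored subdivision vertices each.

**Lemma C.1** (Restriction). *Given a system of size $N$ with colored points, one can compute in $O(N\log N)$ time a table and an uncolored system of size $N$ on a subset $Y\subseteq X$ such that:*

1. *isomorphic colored systems have equal tables;*
2. *if two colored systems have equal tables, restriction to $Y$ is a bijection from their isomorphisms to the isomorphisms of the new systems;*
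3. *if the coloring is not constant, then $|Y|\leqslant|X|/2$.*

*Proof.* Run canonical color refinement with arcs $x\to xg_i$ labeled $i$. Each generator maps each cell onto a cell. By transitivity, all $q$ cells have size $n/q$. Let $Y$ be the first cell. This gives part 3. The table lists the color of each cell and the action of each generator on cell numbers. This gives part 1.

Run breadth-first search on the table from $Y$, trying the generators in order. For each cell $C$, the tree path to $C$ defines a bijection $\tau_C:Y\to C$. It is obtained from the bijection of the parent cell in $O(|Y|)$ time. The new generators, ordered by $(C,i)$, are the $qD$ permutations

$$\tau_C\,g_i\,\tau_{Cg_i}^{-1}$$

of $Y$. Their total size is $nD$. They act transitively, because a walk between two points of $Y$ becomes a product of them after inserting $\tau_C^{-1}\tau_C$ at each visited cell.

An isomorphism of colored systems preserves cell numbers. It therefore restricts to an isomorphism of the new systems, and is determined by this restriction. Conversely, suppose the tables are equal and $\varphi$ is an isomorphism of the new systems. Extend it by $\varphi(y\tau_C)=\varphi(y)\tau'_C$, where $\tau'$ refers to the second system. The extension is a bijection and preserves colors. It commutes with $g_i$ on $C$ because $\varphi$ commutes with the new generator $(C,i)$. ∎

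**Lemma C.2** (Splitting). *In $O(nD\log n+n\log^2n)$ deterministic time, one can either certify that a system is regular, or find a splitting element together with a program of $O(\log^2n)$ products and inverses that computes it from the generators.*

*Proof.* Fix $x\in X$. We build $h_1,\dots,h_k\in\Gamma$, stored with their inverses as tables, such that the *cube*

$$C_k=\{h_1^{\varepsilon_1}\cdots h_k^{\varepsilon_k}:\varepsilon_i\in\{0,1\}\}$$

consists of $2^k$ distinct permutations. We start with $k=0$.

**Doubling.** Compute $Y=xC_k^{-1}C_k$ by $2k$ sweeps. Start from $\{x\}$, and replace $Y$ by $Y\cup Yh$ for $h=h_k^{-1},\dots,h_1^{-1},h_1,\dots,h_k$ in turn. This takes $O(nk)$ time. It also gives each $z\in Y$ an *address* $t_z$, which is a product of at most $2k$ stored permutations with $xt_z=z$. We take $t_x=1$.

If $2^k\leqslant n$ and $Y\neq X$, transitivity provides $z\in Y$ and a generator $g_i$ with $zg_i\notin Y$. Find them in $O(nD)$ time, and tabulate $h_{k+1}=t_zg_i$ in $O(n(k+1))$ time. Since $xh_{k+1}\notin Y$, we have $h_{k+1}\notin C_k^{-1}C_k$. So $C_k$ and $C_kh_{k+1}$ are disjoint, and the cube doubles. The process stops with $k\leqslant\log_2n+1$, in one of two cases.

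**Case 1: $2^k>n$.** Compute $xg$ for all $g\in C_k$, of which there are at most $2n$. Two distinct permutations $g,g'$ satisfy $xg=xg'$. Then $g(g')^{-1}$ is splitting.

**Case 2: $Y=X$.** Maintain generators of a group $A$ of automorphisms, initially trivial. If $A$ is transitive, all point stabilizers in $\Gamma$ coincide, so the system is regular.

Otherwise pick $y$ outside the $A$-orbit of $x$, and define $\varphi(z)=yt_z$. Check whether $\varphi(zg_i)=\varphi(z)g_i$ for all $z$ and $i$. This takes $O(nk+nD)$ time.

If the check fails at $(z,i)$, then $t_zg_it_{zg_i}^{-1}$ fixes $x$ and moves $y$, so it is splitting. If it succeeds, $\varphi$ is onto by transitivity. It is then an automorphism with $\varphi(x)=y$, and adding it at least doubles $|A|$. Since $|A|\leqslant n$, this happens at most $\log_2n$ times. ∎

### C.1 Proof of Theorem 4.1

View $G$ and $H$ as colored systems of size $2N$. Apply Lemma C.1 to both. Here and below, reject if their tables differ.

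Apply Lemma C.2 to the current system of $G$. If it returns a splitting element, evaluate its program in both systems, and color each point by whether it is fixed. Every isomorphism respects these colors. Apply Lemma C.1 again and repeat.

Each round preserves the answer and the size, and at least halves the number of points. Eventually the system of $G$ is regular. Its automorphism group is then transitive, so it suffices to test whether one chosen point can be mapped to one chosen point of the other system. This takes $O(N)$ time.

If $n_j\leqslant N/2^j$ points remain in round $j$, the total time is

$$\sum_{j\leqslant\log_2N}O\big(N\log N+n_j\log^2n_j\big)=O(N\log^2N).$$

By Lemma C.1, the final set $X^*\subseteq\Omega$ is an orbit of $\mathrm{Aut}(G)$. Fix $x\in X^*$. Repeatedly use (F2) to compute the automorphism that maps $x$ to a point of $X^*$ outside its orbit under the automorphisms found so far. The generated group doubles each time. We obtain at most $\log_2N$ generators, and from them all orbits. ∎

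### C.2 Proof of Theorem 4.2

Lemma C.2 depends on the chosen point $x$. For canonization, the splitting element must depend only on the isomorphism type and the seed.

A *random subproduct* of a list multiplies its entries in order, keeping each independently with probability $1/2$. Put $\ell=\lceil60\ln N\rceil$. Build a list $h_1,h_2,\dots$ by appending, with equal probability, one of the following:

- a random subproduct of $g_1,\dots,g_D$;
- $u^{-1}v$, for independent random subproducts $u,v$ of the current list.

**Lemma C.3.** *There is an absolute constant $\beta$ with the following property. If a system on $n\leqslant N$ points is not regular, then with probability at least $1-e^{-\ell}$, the list of length $k=\beta\ell$ satisfies $\Pr[u=v]\leqslant2/(3n)$ for independent random subproducts $u,v$.*

*Proof.* Let $f$ be the distribution on $\Gamma$ of a random subproduct of the current list. Put

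$$s=\|f\|_2^{-2},\qquad f_h(g)=f(gh^{-1}),\qquad \delta(h)=\|f-f_h\|_2/\|f\|_2.$$

Then $\Pr[u=v]=1/s$ and $\delta(h^{-1})=\delta(h)$, and the triangle inequality gives $\delta(gh)\leqslant\delta(g)+\delta(h)$.

Appending $h$ replaces $f$ by $(f+f_h)/2$, which divides $s$ by $1-\delta(h)^2/4$. In particular, $s$ never decreases. We claim that, while $s<3n/2$, the appended element has $\delta(h)>0.1$ with probability at least $1/8$. Only $O(\log n)$ such successes are needed, so the lemma then follows from a Chernoff bound.

We have

$$\Pr[u^{-1}v=h]=\langle f,f_h\rangle=\frac{1-\delta(h)^2/2}{s}.$$

Let $A_\rho=\{h:\delta(h)\leqslant\rho\}$. The formula gives $|A_{0.5}|\leqslant8s/7$. If $\Pr[u^{-1}v\in A_{0.1}]<3/4$, the claim holds. Otherwise

$$|A_{0.1}|\geqslant3s/4>|A_{0.5}|/2.$$

For $g\in A_{0.4}$, the sets $gA_{0.1}$ and $A_{0.1}$ both lie in $A_{0.5}$, so they meet. Hence $g\in A_{0.2}$. It follows that $A_{0.2}$ is closed under multiplication, and is a subgroup. It is proper, because $8s/7<2n\leqslant|\Gamma|$.

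A random subproduct of the generators avoids a proper subgroup with probability at least $1/2$. Indeed, fix all choices except that for the last generator outside the subgroup. At most one of the two resulting products lies in the subgroup. This proves the claim. ∎

**Selecting an element.** Take a non-regular system and a list satisfying the conclusion of Lemma C.3. Let $p(w)$ be the fraction of points fixed by $w$. Put $p^*(w)=p(w)$ for $w\neq1$, and $p^*(1)=0$.

For $w=uv^{-1}$ and each point $x$, Cauchy–Schwarz gives $\Pr[xw=x]=\Pr[xu=xv]\geqslant1/n$. Therefore

$$\mathbb E\,p^*(w)\geqslant\frac1n-\frac2{3n}=\frac1{3n}.$$

Draw $Q=6n\ell$ independent elements $w_1,\dots,w_Q$ of this form. Call $i$ *good* if $p^*(w_i)\geqslant i/Q$, and **select $w_i$ for the least good $i$**. This element is splitting.

The number $Qp^*$ is either zero or at least one, so

$$\sum_{i\leqslant Q}\Pr[i\text{ is good}]=\mathbb E\lfloor Qp^*\rfloor\geqslant\tfrac12Q\,\mathbb Ep^*\geqslant\ell.$$

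Let $J$ be the first index at which the partial sum reaches $\ell$. Some $i\leqslant J$ is good with probability at least $1-e^{-\ell}$.

**Finding it quickly.** Tabulate the $h_j$ and their inverses in $O(nD\ell+n\ell^2)$ time. Each $w_i$ can then be evaluated at one point in $O(\ell)$ time.

Process the indices in order. At index $i$, put $\theta=i/Q$ and evaluate $w_i$ at $\lceil24\ell/\theta\rceil$ independent uniform points. Raise an *alarm* if at least a $\theta/2$ fraction of them are fixed. On an alarm, evaluate $w_i$ at every point, and stop if $i$ is good.

By Chernoff bounds, except with probability $e^{-2\ell}$ per index, $p(w_i)\geqslant\theta$ causes an alarm and $p(w_i)<\theta/4$ does not. So we find the least good index. The sampling takes

$$O\Big(\ell^2\sum_{i\leqslant Q}Q/i\Big)=O(n\ell^4)$$

time.

An alarm requires $w_i=1$ or $p^*(w_i)\geqslant i/(4Q)$. The expected number of such indices $i\leqslant J$ is at most

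$$\frac{2Q}{3n}+\mathbb E\min(J,\lfloor4Qp^*\rfloor)\leqslant4\ell+8\,\mathbb E\min(J,\lfloor Qp^*\rfloor)\leqslant4\ell+8(\ell+1).$$

These events are independent, so there are $O(\ell)$ alarms except with probability $e^{-\ell}$. They take $O(n\ell^2)$ time.

**The canonical form.** For a connected $G$, follow Appendix C.1, using Lemma C.2 only to test regularity. In each non-regular round, color and restrict with the selected element. A fresh portion of the seed supplies the choices for the $h_j$ and $w_i$ in each round. The sample points use separate private coins.

Stop when the system is regular or no index is good. Define $\kappa_\sigma(G)$ as the least $\mathrm{code}(x)$ over the remaining darts $x$. For a disconnected graph, sort the forms of the components. This definition does not involve the sample points and is isomorphism invariant. So $\kappa_\sigma$ is a canonical form for every $\sigma$.

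Take a union bound over all components, rounds and indices. With probability at least $1-N^{-10}$, every selection is computed correctly within its time bound, and every component ends in a regular system. The remaining darts of a component then form one orbit, so a single breadth-first search gives its form.

A round with $n$ points, in a component with $N_C$ darts, takes $O(N_C\ell+n\ell^4)$ time. Since $n$ halves in each round, the total is $O(N\log^4N)$. ∎

### C.3 Proof of Theorem 4.3

Compute generators of $A=\mathrm{Aut}(G)$ and the orbit $X^*$ by Theorem 4.1. Run the doubling procedure of Lemma C.2 for $A$ acting on $X^*$. This action is regular, so the procedure ends with $A=C_k^{-1}C_k$ and $k\leqslant\log_2N$. Tabulate the $h_i^{\pm1}$ on all of $\Omega$, in $O(N\log^2N)$ time.

Fix a numbering $\nu$ of the darts, and let $r(x)$ be the first dart in the orbit of $x$. Run the $2k$ sweeps from all these representatives at once. This gives each $x$ a $2k$-bit address for the unique automorphism $\varphi_x$ that maps $r(x)$ to $x$. For a query $(x,y)$, return

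$$\big(\nu(r(x)),\ \nu(\varphi_x^{-1}(y))\big).$$

This takes $O(k+1)$ time. Two pairs receive the same answer iff they lie in one $A$-orbit. By Proposition 2.2, these orbits are the stable FWL(2) classes.

If $\nu$ is canonical, isomorphic graphs admit an isomorphism that preserves $\nu$, and hence the names. Every other isomorphism differs from it by an automorphism, so it preserves the names too. ∎

## D Proof of Theorem 6.1

In each case we construct a port-numbered graph of size $O(N)$, in $O(N\log N)$ time. The construction is isomorphism invariant and the input can be read off from it. Theorems 4.1 and 4.2 then apply.

**Permutations.** Join $x$ to $xg_i$, with half-edge labels $(i,\mathrm{out})$ and $(i,\mathrm{in})$. The graph is connected iff the tuple is transitive. Theorem 4.2 does not require connectivity.

**Maps and triangulations.** A map is determined by three involutions on its flags, which change the vertex, the edge and the face. For a triangulation, use the top-dimensional simplices with all orderings of their vertices. The permutations are the adjacent transpositions and the crossing of the facet opposite the first vertex. The crossing is the identity if that facet is unglued.

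**Automata.** Run canonical color refinement on the labeled transition graph. A letter maps a cell $C$ into one cell $C'$, and all states of $C'$ have equally many preimages in $C$. So the map is onto and $|C|\geqslant|C'|$. By strong connectivity all cells have equal size, and each such map is a bijection. Label each half-edge by its letter, the number of the source cell, and its direction. These labels form a port numbering.

**Rigid graphs.** We build an automaton. Its states are the pairs $(v,\pi)$, where $\pi$ is an ordering of $B_r(v)$ that starts with $v$. There are boundedly many states per node. One family of letters transposes consecutive positions after the first. A further letter *moves* to the second node $u$ of $\pi$ if it is adjacent to $v$. A letter that does not apply leaves the state unchanged.

To define the ordering after a move, extend $\pi$ to $B_R(v)$ so that the adjacency matrix is lexicographically least. Two such extensions differ by an automorphism that fixes $B_r(v)$ pointwise. By rigidity, they agree on $B_{r+1}(v)\supseteq B_r(u)$. Use this order on $B_r(u)$, with $u$ placed first.

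The automaton is strongly connected. The nodes of the graph are the orbits of the transpositions, and the edges are given by the moves between distinct orbits. The previous case now applies.

**Spanning subgraphs.** This case needs one extra canonization. Apply Theorems 4.2 and 4.3 to the port-numbered spanning subgraph. For each remaining edge $uv$, give its half-edge at $u$ a new label, namely the name of the pair formed by the first darts of $u$ and $v$. An automorphism that fixes a dart is trivial, so distinct neighbors of $u$ receive distinct labels. The whole graph is now port-numbered in an invariant way. Apply Theorem 4.2 with an independent seed. ∎
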